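# A MEAN-SQUARE KANTOROVICH THEOREM FOR LARGE SYSTEMS WITH A RANDOM NON-DIFFERENTIABLE TERM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Newton's method for $F(x)+G(x)=0$ in $\mathbb R^d$, where only $F$ is linearized. After the normalization $F'(x_0)=I$, the non-differentiable term is $G=Wg+\zeta$. Here $g$ is an arbitrary Lipschitz map, the rows of $\sqrt d\,W$ are independent copies of a centered isotropic vector obeying the Hanson–Wright inequality (random signs, for instance), and $\zeta$ is an independent Gaussian vector of fixed positive size. We prove that, in the strict form of the Kantorovich-type criteria, the Lipschitz constant of $G$ can be replaced by its mean-square Lipschitz constant, which may be smaller by an arbitrarily large factor. For large $d$, existence, local uniqueness and linear convergence then hold with probability at least $1-e^{-cd}$. For $F(x)=x$, any mean-square constant below one gives convergence from all points of a prescribed ball at once. Examples show that the resulting criterion is sharp, and that neither $\zeta$ nor the common law of the rows can be dispensed with.

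*Mathematics Subject Classification.* 65H10, 65J15, 47H40, 60B20.

*Key words and phrases.* Newton's method, non-differentiable term, semilocal convergence, majorizing sequence, random matrix, universality.

## 1. Introduction

Our subject is the equation

$$F(x)+G(x)=0, \tag{1.1}$$

where $F$ is differentiable on an open convex set $\mathcal D\subseteq\mathbb R^d$, while $G$ need not be. The iteration

$$x_{n+1}=x_n-F'(x_n)^{-1}\big(F(x_n)+G(x_n)\big)\qquad(n\ge0) \tag{1.2}$$

goes back to Zinčenko [21]. Normalize $F'(x_0)=I$. Let $\eta$ bound the initial residual, and let $l$ and $l_1$ be Lipschitz constants of $F'$ and $G$. The majorant method of Zabrejko and Nguen [20] gives convergence when

$$l_1<1,\qquad 2\,l\,\eta<(1-l_1)^2. \tag{1.3}$$

Argyros [3] sought weaker conditions by using a center-Lipschitz constant $l_0\le l$ wherever $l$ is more than the argument needs. This leaves the requirement $l_1<1$ untouched.

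We ask whether $l_1$ is also more than is needed. In the worst case it is not. For large random systems, however, the relevant constant turns out to be

$$k=\sup_{x\ne y}\frac{\big(\mathbb E\|G(x)-G(y)\|^2\big)^{1/2}}{\|x-y\|},$$

in which the expectation is taken before the supremum.

We consider $G=Wg+\zeta$ as described in the abstract; the precise assumptions open Section 2. Thus each equation contains its own random combination of the same functions $g_1,\dots,g_N$. The number $N$ is unrestricted, the coefficients need not be Gaussian, and $g$ is only Lipschitz. For large $d$ we prove the following, with probability at least $1-e^{-cd}$.

* If $k<1$, then $G$ has a fixed point which attracts every point of a prescribed ball at any fixed rate $\rho\in(k,1)$. The constants do not depend on $d$ or $N$ (Theorem 2.6).
* The majorizing sequence of [3] governs method (1.2) when $\eta$ and $l_1$ are strict bounds in mean square only (Theorem 2.7). In particular, (1.3) remains sufficient, and it is sharp (Corollary 3.1 and Example 3.2).

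These results apply even when every realization of $G$ has a huge Lipschitz constant in every norm (Example 3.4).

The linear prototype is the fact that a normalized square matrix with independent, identically distributed entries has norm about $2$ but spectral radius about $1$ [4], [8]. For nonlinear Gaussian systems, a transition at mean-square constant one was predicted in [17]; see also the arguments based on the spectrum of the Jacobian in [19], [2]. For smooth Gaussian fields, the mean number of equilibria is computed in [11], [6]. Such a count does not exclude cycles or other attractors, and [6] describes the long-time dynamics as largely open. The methods of [7], [5] follow one trajectory for a fixed number of steps. Convergence at fixed $d$ is usually obtained from a bound on the operator norm, as in [12]. We know of no earlier result that reaches the mean-square threshold for non-Gaussian coefficients and a general Lipschitz map $g$.

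Gaussian conditioning and rotation invariance are not available here. We use instead the invariance of the law of $W$ under permutations of its rows. It implies that $W$ behaves typically on the images under $g$ of any finite set of points that can be recovered from the corresponding values of $Wg$. An orbit that fails to contract is shown to produce a set violating this principle. Since $g$ is not smooth, each of the infinitely many scales around the solution poses a new problem, and a variation inequality reduces their effective number to a power of $d$.

The borrowed tools are the method of types [10], random coverings [15], chaining, the Kac–Rice method, the second moment of the characteristic polynomial as in [8], and the variation inequality of [9], [13], [14].

## 2. Semilocal convergence analysis of method (1.2)

Norms are Euclidean or operator norms unless marked otherwise. We write $B$ for the closed unit ball of $\mathbb R^d$, $\overline U(x,r)=x+rB$, and $\varphi_s$ for the density of $\mathcal N(0,s^2I/d)$.

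**Standing assumptions.** Let $K\ge1$ and $\sigma>0$. Let $\xi\in\mathbb R^N$ be a random vector with $\mathbb E\xi=0$ and $\mathbb E\xi\xi^T=I$, such that

$$\mathbb E\exp\big(\langle Q\xi,\xi\rangle-\operatorname{tr}Q\big)\le\exp\big(K^2\|Q\|_{HS}^2\big)\quad\text{for all symmetric }Q\text{ with }\|Q\|\le 1/K. \tag{2.1}$$

This is the Hanson–Wright inequality. It holds, with $K$ independent of $N$, for independent uniformly sub-Gaussian coordinates [16], and under dimension-free convex concentration [1]. The $d\times N$ matrix $W$ has rows $\xi_1/\sqrt d,\dots,\xi_d/\sqrt d$, where the $\xi_i$ are independent copies of $\xi$. The vector $\zeta$ has density $\varphi_\sigma$ and is independent of $W$.

For deterministic $g$ we have $\mathbb E\|Wg(x)-Wg(y)\|^2=\|g(x)-g(y)\|^2$. So the mean-square Lipschitz constant of $Wg+\zeta$ is the Lipschitz constant of $g$. For a unit vector $u$, (2.1) gives

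$$\mathbb E\,e^{d\|Wu\|^2/K}\le e^{2d},\qquad \mathbb P\big(\|Wu\|^2>1+a\big)\le e^{-da^2/(4K^2)}\quad(0<a\le1). \tag{2.2}$$

The constants $C,c>0$, and the meaning of "large $d$", may depend on the fixed numerical parameters. They never depend on $d$, $N$, $F$ or $g$, and they depend on the law of $\xi$ only through $K$. A function of $W$ is *symmetric* if permuting the rows does not change it.

Our first lemma takes the place of rotation invariance.

**Lemma 2.1.** *Fix an integer $m$ and $R,\beta,\tau>0$. Let $[\,\cdot\,]$ round each entry towards zero to a multiple of $\beta/\sqrt{(m+1)d}$. For large $d$ there is a probability distribution $\pi$ on the rounded $d\times(m+1)$ matrices with the following property. If $u_0,\dots,u_m\in\mathbb R^N$ have norm at most $R$, if $X=(Wu_0,\dots,Wu_m)$, and if $\Psi\ge0$ is symmetric, then*

$$\mathbb E\big[\Psi\,\mathbf 1_{[X]=Y}\big]\le e^{\tau d}\,\|\Psi\|_{L^2}\,\pi(Y)\qquad\text{for all }Y.$$

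Note that $\|X-[X]\|_{HS}\le\beta$, and that $\pi$ does not depend on $u_0,\dots,u_m$.

*Proof.* By (2.1) there is $\alpha>0$ such that $\mathbb E\exp(2\alpha d\|X\|_{HS}^2)\le e^{\tau d}$ for all such $X$. Let $o(Y)$ be the number of distinct matrices obtained by permuting the rows of $Y$. Summing over multisets of rows gives

$$\sum_Y \frac{e^{-\alpha d\|Y\|_{HS}^2}}{o(Y)}\le\prod_{p\in\mathbb Z^{m+1}\setminus\{0\}}\Big(1-e^{-\alpha\beta^2\|p\|^2/(m+1)}\Big)^{-1}=C.$$

Let $\pi(Y)$ be proportional to the summand on the left. The function $\Psi'=\Psi\exp(\alpha d\|[X]\|_{HS}^2)$ is symmetric, so $\mathbb E[\Psi'\mathbf 1_{[X]=Y}]\le\mathbb E\Psi'/o(Y)$. Hence

$$\mathbb E[\Psi\mathbf 1_{[X]=Y}]\le C\pi(Y)\,\mathbb E\Psi'\le Ce^{\tau d/2}\|\Psi\|_{L^2}\,\pi(Y).\qquad\square$$

Fix $0<k<\rho<1$, and set

$$\kappa=\frac k\rho,\quad \gamma=\frac{1-\kappa}2,\quad\theta=1-\frac\gamma2,\quad\delta_j=\theta^j,\quad c_0=\frac{\gamma}{4K^2},\quad M=\frac{100\sqrt K}{\gamma^2},\quad A=\frac{2(M+7)}\gamma .$$

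Then $(1+\gamma)\kappa\le1-\gamma$. For a subspace $V\subseteq\mathbb R^N$ put

$$\mathcal I(V)=\max\sum_a\big(\|Ww_a\|^2-1-\gamma\big),\qquad E(V)=\{Wu: u\in V,\ \|u\|\le2\}.$$

The maximum is over all orthonormal systems $(w_a)$ in $V$, including the empty one. Thus $\mathcal I(V)$ measures how atypically $W$ stretches $V$. It is symmetric and increases with $V$.

**Lemma 2.2.** *Fix an integer $m$, and $p\ge1$, $\tau>0$. For large $d$:*

(a) *if $V$ is deterministic and $\dim V\le m$, then $\mathbb E\exp(2c_0d\,\mathcal I(V))\le d^{C}$;*

(b) *if $D$ is a deterministic $N\times d$ matrix with $\|D\|\le k$, then $\|\det(I-WD)\|_{L^{2p}}\le e^{\tau d}$.*

*Proof.* (a) Let $S$ be the compression of $W^TW-(1+\gamma)I$ to $V$. Then $\mathcal I(V)=\max_P\operatorname{tr}PS$, over the orthogonal projections $P$ of $V$. With $t=4c_0$, (2.1) gives

$$\mathbb E\exp(td\operatorname{tr}PS)\le\exp\big(d(K^2t^2-t\gamma)\operatorname{tr}P\big)=1.$$

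Take a $1/(2d)$-net of the projections with at most $d^C$ elements. The trace norm of $S$ is at most $\mathcal I(V)+2m$. Hence some $P$ in the net satisfies $\mathcal I(V)/2\le\operatorname{tr}PS+m/d$. Summing over the net proves (a).

(b) Put $H=I-WD$, $s^2=(1-k^2)/2$, and $L=\log\det(\tau s^2I+H^TH)$. Then $(\det H)^2\le e^L$. Let $Z$ have independent $\mathcal N(0,1/d)$ entries, and let $\mathsf e_j$ be the elementary symmetric functions of the eigenvalues of $H^TH$. Since $(\tau d)^j\le j!\,e^{\tau d}$,

$$e^L=\sum_j(\tau s^2)^j\mathsf e_{d-j}\le e^{\tau d}\sum_j j!\,(s^2/d)^j\,\mathsf e_{d-j}=e^{\tau d}\,\mathbb E_Z\det(H-sZ)^2 .$$

The rows of $WD+sZ$ are independent and centered, with a common covariance $\Sigma/d$, where $\|\Sigma\|\le1-s^2$. Distinct principal minors of this matrix are therefore orthogonal in $L^2$, and

$$\mathbb E\det(I-WD-sZ)^2=\sum_{S\subseteq\{1,\dots,d\}}|S|!\,d^{-|S|}\det\Sigma_{SS}\le\sum_{j\ge0}(1-s^2)^j=s^{-2}.$$

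By Jensen's inequality, $\mathbb EL\le\tau d+C$.

Next let $h_i=e_i-D^T\xi_i/\sqrt d$ be the $i$-th row of $H$. We have $L=L_i+\log(1+\langle R_ih_i,h_i\rangle)$, where $L_i$ and $R_i$ do not depend on $\xi_i$, and $0\preceq R_i\preceq(\tau s^2)^{-1}I$. As a polynomial in $\xi_i$, the form $\langle R_ih_i,h_i\rangle$ has linear and quadratic parts of Hilbert–Schmidt norm at most $C/\sqrt d$. Also, $\log(1+\cdot)$ is $1$-Lipschitz on $[0,\infty)$.

So, by (2.1) and Jensen's inequality, the martingale differences $\Delta_i$ of $L$ with respect to the rows satisfy

$$\mathbb E\big[e^{c\sqrt d|\Delta_i|}\mid\xi_1,\dots,\xi_{i-1}\big]\le C.$$

They are centered, so $\mathbb E[e^{p\Delta_i}\mid\xi_1,\dots,\xi_{i-1}]\le1+C/d$. Thus $\mathbb Ee^{pL}\le Ce^{p\tau d}$, which gives (b). $\square$

Let $g:\mathbb R^d\to\mathbb R^N$ be $k$-Lipschitz. Fix $r_0>0$ and put $r_i=r_0\rho^i$. Given a base point $x$, the rescaled maps

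$$f_i(v)=\frac{g(x+r_iv)-g(x)}{r_{i+1}}\qquad(i\ge0)$$

are $\kappa$-Lipschitz and vanish at $0$.

For $z\in2B$ and $j\ge1$, cut the sequence $f_0(z),f_1(z),\dots$ into consecutive blocks. A new block starts as soon as a term is farther than $\delta_j$ from the first term of the current block. Let $\mathcal N_j(x,z)$ be the number of blocks. The *label* $\ell_{ij}(z)$ is the first term of the block containing the index $i$. Labels have norm at most $2$, and

$$\|f_i(v)-\ell_{ij}(z)\|\le2\delta_j\qquad\text{if }\|v-z\|\le\delta_j. \tag{2.3}$$

**Lemma 2.3.** *For all $j\ge1$, $z\in2B$, $a\in\mathbb R^d$ and $1\le s\le2$,*

$$\int\mathcal N_j(x,z)\,\varphi_s(x-a)\,dx\le C\sqrt d\;\delta_j^{-3}.$$

*Proof.* For a function $h$ on $\mathbb R$, put $A_rh(t)=r^{-1}\int_t^{t+r}h$ and

$$\mathcal Vh(t)=\sup_{0<b_0<b_1<\cdots}\Big(\sum_n\|A_{b_{n+1}}h(t)-A_{b_n}h(t)\|^3\Big)^{1/3}.$$

The variation inequality for averages states that $\|\mathcal Vh\|_{L^3(\mathbb R)}\le C\|h\|_{L^3(\mathbb R)}$ for scalar $h$ ([13], [14]; the $L^2$ version is in [9]). It extends to $\mathbb R^N$-valued $h$ with an absolute constant. Indeed, for a standard Gaussian vector $\chi$, Minkowski's inequality gives $\mathcal Vh\le\sqrt{\pi/2}\;\mathbb E\,\mathcal V\langle\chi,h\rangle$, and the scalar inequality applies to $\langle\chi,h\rangle$.

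We may assume $z\neq0$. On a line parallel to $z$, let $h$ be the derivative of $g$ in the direction $z/\|z\|$. Then $\|h\|\le1$ and $f_i(z)=\rho^{-1}\|z\|A_{r_i\|z\|}h$.

When $x$ ranges over a unit interval of this line, only the values of $h$ on an interval of length $1+2r_0$ matter. Set $h=0$ elsewhere. Then $\mathcal N_j\le1+C\delta_j^{-3}(\mathcal Vh)^3$, so the integral of $\mathcal N_j$ over the unit interval is at most $C\delta_j^{-3}$. The suprema, over consecutive unit intervals, of a one-dimensional Gaussian density of variance $s^2/d$ add up to at most $C\sqrt d$. Now apply Fubini's theorem. $\square$

Choose an integer $L_0$ such that

$$\theta^{L_0}(1+2AL_0^2)\le1,\qquad \frac1{c_0L}\sum_{h\ge0}\log(1+2AL\theta^h)\le\frac\gamma8\quad\text{for all }L\ge L_0. \tag{2.4}$$

This is possible because the sum is $O(\log^2L)$. Choose an integer $b$ with $2^b\ge16L_0^2$, and put $T=2^{b+1}L_0$. These numbers depend only on $k,\rho,K$.

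Let $\Lambda_1,\Lambda_2,\dots$ be finite subsets of $2B$. A *list* is a nonempty sequence of at most $2T^2$ triples $(n_a,j_a,z_a)$ with $0\le n_a<T$, $1\le j_a\le T$ and $z_a\in\Lambda_{j_a}$. We call $(x,W,\Lambda)$ *regular* if the following three conditions hold.

**(R1)** For every $j$, each point of $B$ is within $\delta_j$ of $\Lambda_j$.

**(R2)** For all $i,j$, all $v\in B$, and all $z\in\Lambda_j$ with $\|v-z\|\le\delta_j$,
$$\|Wf_i(v)\|\le M,\qquad\|W(f_i(v)-\ell_{ij}(z))\|\le Mj\delta_j.$$

**(R3)** For every $i$ and every list, the span $V$ of the labels $\ell_{i+n_a,\,j_a}(z_a)$ satisfies
$$\mathcal I(V)\le\frac\gamma2+\frac1{c_0}\sum_a\log^+\frac{\operatorname{dist}(z_a,E(V))}{\delta_{j_a}}.$$

Condition (R3) is the principle described in the introduction: a point within $\delta_{j_a}$ of $E(V)$ contributes nothing to the right-hand side. The next lemma is deterministic, and is the heart of the argument.

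**Lemma 2.4.** *Let $(x,W,\Lambda)$ be regular, and let $i\ge0$. Suppose that $v_0,\dots,v_{T-1}\in B$, and that*

$$\|v_{n+1}-Wf_{i+n}(v_n)\|\le\delta_T\qquad(0\le n<T).$$

*Then $v_T\in B$.*

*Proof.* We build one growing list, and denote by $V$ the current span of its labels. Initially $V=\{0\}$. Put $D_j=Aj\delta_j$.

*The construction.* There are stages $s=1,\dots,T$. Stage $s$ has steps $j=1,\dots,s$, and its step $j$ treats the time $n=T-s+j-1$. We maintain that, at the beginning of this step,

$$\operatorname{dist}(v_n,E(V))\le D_j. \tag{2.5}$$

This holds for $j=1$, since $D_1\ge1$.

Let $\hat v$ be the point of $E(V)$ nearest to $v_n$. It lies in $B$, because $E(V)$ is convex and contains $0$. Choose $z',z\in\Lambda_j$ within $\delta_j$ of $\hat v$ and $v_n$, respectively. Write $\ell'=\ell_{i+n,j}(z')$ and $\ell=\ell_{i+n,j}(z)$.

First append $(n,j,z')$ to the list, and call this entry *free*. With $P_V$ the orthogonal projection onto the enlarged space, put $w=\ell-P_V\ell$. By (2.3) and (2.5),

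$$\|w\|\le\|\ell-\ell'\|\le\kappa D_j+4\delta_j .$$

If $\|Ww\|>(1+\gamma)\|w\|$, append $(n,j,z)$ as well, and call this entry *paid*.

Now let $u=P_V\ell$, with $V$ as it stands at the end of the step. Then $\|u\|\le2$, and in both cases $\|W(\ell-u)\|\le(1+\gamma)\|w\|$. By (R2),

$$\|v_{n+1}-Wu\|\le\delta_T+Mj\delta_j+(1-\gamma)D_j+6\delta_j\le\theta D_j\le D_{j+1}. \tag{2.6}$$

So (2.5) holds at the next step. The final list has at most $2T^2$ entries.

*Counting paid entries.* Let $V_J$ be the span, and $S_J\le J^2$ the number of paid entries, at the end of stage $J$. Put $S_0=0$. The vectors $w$ belonging to paid entries are nonzero and mutually orthogonal. Therefore

$$\gamma S_J\le\mathcal I(V_J). \tag{2.7}$$

Apply (R3) at the end of stage $J$. Free entries contribute zero. Consider a paid entry $(n,j,z)$ from stage $s\le J$. Stage $J$ treats the same time $n$ at its step $j+J-s\le J$. Hence (2.5) gives

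$$\operatorname{dist}(z,E(V_J))\le\delta_j+D_{j+J-s}\le\delta_j\big(1+AJ\theta^{J-s}\big).$$

Consequently,

$$\mathcal I(V_J)\le\frac\gamma2+\frac1{c_0}\sum_{s\le J}(S_s-S_{s-1})\log\big(1+AJ\theta^{J-s}\big).$$

Let $L_0\le L\le T/2$, and average this inequality over $J=L+1,\dots,2L$. By (2.4), (2.7) and the monotonicity of $\mathcal I$,

$$S_L\le\frac{\mathcal I(V_L)}\gamma\le\frac12+\frac{S_{2L}}8. \tag{2.8}$$

Iterating $b$ times gives $S_{2L_0}\le\frac47+8^{-b}T^2\le\frac47+\frac14<1$. Thus $S_{2L_0}=0$, and (2.8) yields $\mathcal I(V_{L_0})\le\gamma/2$. In particular, $\|Wu\|\le(1+\gamma)\|u\|$ for all $u\in V_{L_0}$.

*Conclusion.* At step $j$ of stage $L_0$ we have $\|u\|\le\|\ell\|\le\kappa\|v_n\|+2\delta_j$. So (2.6) gives $\|v_{n+1}\|\le\theta\|v_n\|+2D_j$. Applying this for $j=1,\dots,L_0$, we obtain $\|v_T\|\le\theta^{L_0}(1+2AL_0^2)\le1$. $\square$

From now on, $\Lambda_j$ consists of $\lceil jd^2(2/\delta_j)^d\rceil$ uniform random points of $2B$, all independent of one another and of $(W,\zeta)$. On triples $(x,W,\Lambda)$ we use the measure

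$$d\mathbb Q=\varphi_1\big(x-Wg(x)\big)\,dx\;d\mathbb P .$$

**Lemma 2.5.** *Let $R\ge1$, and suppose that $\|g(x)\|\le R$ for all $x$. For large $d$, outside a set of $\mathbb Q$-measure at most $e^{-cd}$, the triple $(x,W,\Lambda)$ is regular and $\|Wg(x)\|\le2\sqrt KR$.*

*Proof.* Put $m=2T^2$, $\tau=c_0\gamma/10$, $\beta=\tau\delta_T/(4m)$ and $s=\sqrt{1+\tau}$. If $\|a-a'\|\le\beta$, then

$$\|x-a\|^2\ge\frac{\|x-a'\|^2}{1+\tau}-\frac{\beta^2}\tau,\qquad\text{and so}\qquad \varphi_1(x-a)\le e^{\tau d}\varphi_s(x-a').$$

Apply Lemma 2.1 with $u_0=g(x)$, and write $Y_0$ for the first column of $Y$. For fixed $x$ and $\Lambda$, any symmetric $\Psi\ge0$, and any $H\ge0$, we get

$$\mathbb E_W\big[\Psi\,H([X])\,\varphi_1(x-Wg(x))\big]\le e^{2\tau d}\|\Psi\|_{L^2}\sum_Y\pi(Y)H(Y)\varphi_s(x-Y_0). \tag{2.9}$$

*Conditions (R1) and (R2).* For the moment let $x$ have density $\varphi_s(\cdot-a)$, independently of $W$ and $\Lambda$, where $a$ is arbitrary. Let $U_0=\{0\}$, and let $U_j$ be the set of all labels $\ell_{ij}(z)$ with $i\ge0$, $z\in\Lambda_j$. Consider four requirements.

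(i) Condition (R1) holds. Take a $\delta_j/d$-net of $B$ with at most $(3d/\delta_j)^d$ points. The probability that one of them is farther than $(1-1/d)\delta_j$ from $\Lambda_j$ is at most $(3d/\delta_j)^de^{-jd^2/4}\le e^{-jd}$.

(ii) $|U_j|\le e^{3jd}$ for all $j$. Lemma 2.3 gives $\mathbb E|U_j|\le e^{2jd}$, so this fails at level $j$ with probability at most $e^{-jd}$.

(iii) $\|W(u-u')\|\le3\sqrt{Kj}\,\|u-u'\|$ for all $j$, $u\in U_{j-1}$ and $u'\in U_j$. Given (ii), this fails at level $j$ with probability at most $e^{6jd}e^{(2-9j)d}\le e^{-jd}$, by (2.2).

(iv) $\|Wg(x)\|\le2\sqrt KR$. This fails with probability at most $e^{-2d}$.

The indicator $\Psi$ that some requirement fails is symmetric, and its mean is at most $7e^{-d}$ for every $a$. By (2.9) with $H=1$ and the Cauchy–Schwarz inequality, $\int\Psi\,d\mathbb Q\le3e^{2\tau d-d/2}$.

Assume (i)–(iii), and let $v,z$ be as in (R2). Put $z_j=z$, and for $h>j$ choose $z_h\in\Lambda_h$ within $\delta_h$ of $v$. The labels $\ell_{ih}(z_h)$ tend to $f_i(v)$. By (2.3) and (iii),

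$$\|W(f_i(v)-\ell_{ij}(z))\|\le\sum_{h>j}12\sqrt{Kh}\,\delta_{h-1}\le96\sqrt K\gamma^{-2}j\delta_j .$$

Since also $\|W\ell\|\le6\sqrt K$ for $\ell\in U_1$, both parts of (R2) follow.

*Condition (R3).* As $i$ varies, a given list produces at most $\sum_a\mathcal N_{j_a}(x,z_a)$ different spaces $V$. They do not depend on $W$. Summing over lists and over these spaces, set

$$\Xi=\sum_{\text{lists}}\ \sum_Ve^{c_0d\,\mathcal I(V)}\prod_a\min\Big\{1,\frac{\delta_{j_a}}{\operatorname{dist}(z_a,E(V))}\Big\}^d.$$

If (R3) fails, then $\Xi>e^{5\tau d}$. So it suffices to prove $\int\Xi\,d\mathbb Q\le e^{3\tau d}$.

For one term of $\Xi$, let $u_1,\dots,u_m$ be an orthonormal basis of $V$, padded with zeros. If $[X]=Y$, every point of $E(V)$ is within $2\beta$ of the range of $Y$. Hence the $a$-th factor of the product is at most $h_{j_a}(z_a,Y)$, where

$$h_j(z,Y)=\min\Big\{1,\frac{\delta_j+2\beta}{\operatorname{dist}(z,\operatorname{ran}Y)}\Big\}^d.$$

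Use (2.9) with $\Psi=e^{c_0d\,\mathcal I(V)}$, together with Lemma 2.2(a). The resulting bound does not depend on $V$. Sum over $V$, integrate in $x$ by Lemma 2.3, and then sum over lists. This gives

$$\int\Xi\,d\mathbb Q\le d^Ce^{2\tau d}\sum_Y\pi(Y)\,\mathbb E_\Lambda(1+\Sigma_Y)^m,\qquad\Sigma_Y=\sum_{j\le T}\sum_{z\in\Lambda_j}h_j(z,Y).$$

Let $\omega_d$ be the volume of $B$. Project along an $(m+1)$-dimensional space containing the range of $Y$. For $z$ uniform in $2B$ and $\delta=\delta_j+2\beta$, we get

$$\mathbb E\,h_j(z,Y)\le\frac{2^{m+1}\omega_{m+1}}{2^d\omega_d}\int_{\mathbb R^{d-m-1}}\min\{1,\delta/\|w\|\}^d\,dw\le d^C(\delta/2)^d.$$

Hence $\mathbb E_\Lambda\Sigma_Y\le d^Ce^{2\beta d/\delta_T}$. As $\Sigma_Y$ is a sum of independent variables with values in $[0,1]$,

$$\mathbb E_\Lambda(1+\Sigma_Y)^m\le(1+m+\mathbb E_\Lambda\Sigma_Y)^m\le d^Ce^{\tau d/2}.$$

The required bound on $\int\Xi\,d\mathbb Q$ follows. $\square$

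These lemmas combine into a contraction principle in mean square.

**Theorem 2.6.** *Let the standing assumptions hold, and let $0<k<\rho<1$ and $R>0$. There are $C_0\ge1$ and $\varepsilon>0$, depending only on $k,\rho,K$, and $c,d_0>0$, depending also on $\sigma,R$, with the following property.*

*Let $d\ge d_0$, and let $g:\mathbb R^d\to\mathbb R^N$ be a deterministic $k$-Lipschitz map with $\|g(0)\|\le R$. With probability at least $1-e^{-cd}$, the map $\Gamma=Wg+\zeta$ has a fixed point $w^\star$ such that every finite or infinite sequence with*

$$\|w_0\|\le R,\qquad\|w_{n+1}-\Gamma(w_n)\|\le\varepsilon\|w_n-w^\star\| \tag{2.10}$$

*satisfies*

$$\|w_n-w^\star\|\le C_0\,\rho^n\,\|w_0-w^\star\|\qquad\text{for all }n. \tag{2.11}$$

*On the same event,*

$$\varepsilon\|w-w^\star\|\le\|w-\Gamma(w)\|\le(1+C_0)\|w-w^\star\|\qquad(\|w\|\le R). \tag{2.12}$$

*Proof.* The lower bound in (2.12) follows by testing (2.11) on constant sequences, and the upper bound by testing it on one exact step. So it is enough to prove (2.11). By scaling we may assume $\sigma=1$ and $R\ge1$. Put

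$$\varepsilon=\rho\,\delta_T,\qquad C_0=\rho^{-1}\big((M+1)/\rho\big)^T.$$

Assume first that $\|g\|\le R$ everywhere, and take $r_0=C_0(R+2\sqrt KR+2)$. By Brouwer's theorem, $\Gamma$ has a fixed point $w^\star$.

*The fixed point is regular.* Let $\mathcal B$ be the exceptional set of Lemma 2.5, and put $J=|\det(I-Wg'(x))|$, which is defined for almost every $x$. Apply the area formula to the Lipschitz map $x\mapsto x-Wg(x)$. It shows that the expected number of fixed points $x$ of $\Gamma$ with $(x,W,\Lambda)\in\mathcal B$ equals $\int_{\mathcal B}J\,d\mathbb Q$.

With $t=1/(KR^2)$ we have $\|x-w\|^2\ge t(\|x\|^2/2-\|w\|^2)$. So (2.2) gives

$$\int\|\varphi_1(x-Wg(x))\|_{L^2}\,dx\le(2/t)^{d/2}e^d=:e^{C_1d}.$$

By the Cauchy–Schwarz inequality and Lemma 2.2(b), $\int J^p\,d\mathbb Q\le e^{(C_1+p\tau)d}$ for any fixed $p\ge2$ and $\tau>0$. Hölder's inequality now yields

$$\int_{\mathcal B}J\,d\mathbb Q\le e^{(C_1/p+\tau)d}\,\mathbb Q(\mathcal B)^{1/2}.$$

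This is exponentially small if $p$ is large and $\tau$ is small. Hence, with probability at least $1-e^{-cd}$, the triple $(w^\star,W,\Lambda)$ is regular, $\|\zeta\|\le2$, and $\|w^\star\|\le2\sqrt KR+2$.

*Convergence.* Use $w^\star$ as the base point. If $r_{i+1}<\|e\|\le r_i$, then (R2) gives

$$\|\Gamma(w^\star+e)-w^\star\|=r_{i+1}\|Wf_i(e/r_i)\|\le M\|e\|. \tag{2.13}$$

Let $(w_n)$ satisfy (2.10). If $w_0=w^\star$, the sequence is constant. Otherwise choose $i\ge0$ with $r_{i+1}<\rho C_0\|w_0-w^\star\|\le r_i$, and put $v_n=(w_n-w^\star)/r_{i+n}$.

By (2.10) and (2.13), the error grows by a factor of at most $M+1$ per step while it is at most $r_0$. The choice of $C_0$ therefore gives $v_0,\dots,v_{T-1}\in B$. Moreover, $\|v_{n+1}-Wf_{i+n}(v_n)\|\le\delta_T$ whenever $v_n\in B$. Apply Lemma 2.4 successively with $i,i+1,i+2,\dots$. It shows that $v_n\in B$ for all $n$, which gives (2.11).

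*Unbounded $g$.* Put $R_0=(2\sqrt KR+2)/\varepsilon$ and $R_1=R_0+C_0(R+R_0)$. Let $P$ be the nearest-point projection onto $R_1B$. Apply the bounded case to $g\circ P$, with $R+R_1$ in place of $R$.

Outside an event of exponentially small probability, $\|\Gamma(0)\|\le2\sqrt KR+2$. Then (2.12) gives $\|w^\star\|\le R_0$. By (2.11) and induction, every sequence (2.10) stays in $R_1B$, where $g\circ P=g$. $\square$

We return to method (1.2). Given positive constants $\eta,l_0,l,l_1$, consider the decreasing majorizing sequence of [3]:

$$t_0=\frac1{l_0},\quad t_1=t_0-\eta,\quad t_{n+1}=t_n-\frac{\big(l(t_{n-1}-t_n)+2l_1\big)(t_{n-1}-t_n)}{2\,l_0\,t_n}. \tag{2.14}$$

**Theorem 2.7.** *Let the standing assumptions hold. Suppose that the sequence (2.14) is positive, with limit $t^\star>l_1/l_0$. Fix $\vartheta\in(0,1)$ and $r$ with*

$$t_0-t^\star<r<\frac{1-l_1}{l_0},\qquad\text{and put}\qquad\rho=\frac{l_1}{1-l_0r}<1.$$

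*Let $F$ be deterministic and differentiable on $\mathcal D\supseteq U=\overline U(x_0,r)$, with $F'(x_0)$ invertible. Let $F'(x_0)^{-1}G=Wg+\zeta$, with $g$ deterministic. Assume that, for $x,y\in U$,*

$$\|F'(x_0)^{-1}(F'(x)-F'(y))\|\le l\|x-y\|,\qquad\|F'(x_0)^{-1}(F'(x)-F'(x_0))\|\le l_0\|x-x_0\|, \tag{2.15}$$

$$\mathbb E\|F'(x_0)^{-1}(F(x_0)+G(x_0))\|^2\le(\vartheta\eta)^2, \tag{2.16}$$

$$\mathbb E\|F'(x_0)^{-1}(G(x)-G(y))\|^2\le(\vartheta l_1)^2\|x-y\|^2. \tag{2.17}$$

*There are $C,c,d_0>0$, depending only on $\eta,l_0,l,l_1,r,\vartheta,K,\sigma$, such that for $d\ge d_0$ the following holds with probability at least $1-e^{-cd}$. Equation (1.1) has exactly one solution $x^\star$ in $U$. The iterates (1.2) are well defined and stay in $U$, and*

$$\|x_n-x^\star\|\le C\rho^n\qquad(n\ge0),$$

$$\|x-x^\star\|\le C\,\|F'(x_0)^{-1}(F(x)+G(x))\|\qquad(x\in U).$$

*Proof.* Normalize $F'(x_0)=I$. By (2.15), for $x,y\in U$,

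$$\|F'(x)\|\le2,\qquad\|F'(x)^{-1}\|\le\frac1{1-l_0\|x-x_0\|},\qquad\|F(x)-F(y)\|\ge(1-l_0r)\|x-y\|.$$

By (2.16) and (2.17), $\|F(x_0)\|$ and $\|g(x_0)\|$ are at most $\eta$, and $g$ is $\vartheta l_1$-Lipschitz on $U$. We shall discard several events of exponentially small probability.

*Step 1: the first iterates.* We claim that, for any fixed $n_0$ and $\delta>0$,

$$\|x_{n+1}-x_n\|\le t_n-t_{n+1}+\delta\qquad(n\le n_0) \tag{2.18}$$

outside such an event.

By Bernstein's inequality we may assume $\|F(x_0)+G(x_0)\|\le\eta$. Chaining along $2^{-j}r$-nets of $U$, using (2.2) as in the proof of (R2), we may also assume $\|G(x)-G(y)\|\le C\|x-y\|^{1/2}$ on $U$. The iteration map of (1.2) is then $\frac12$-Hölder on $U$, with a constant independent of $d$.

Condition on $\zeta$, and use the rounding of Lemma 2.1 with $m=n_0$ and a small $\beta$. Define auxiliary iterates by $y_0=x_0$ and

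$$u_n=g(y_n),\qquad y_{n+1}=y_n-F'(y_n)^{-1}\big(F(y_n)+[Wu_n]+\zeta\big),$$

as long as $y_n\in U$. After the first exit from $U$, put $u_n=0$.

The matrix $Y=[(Wu_0,\dots,Wu_{n_0})]$ determines $u_0,\dots,u_{n_0}$. For fixed vectors $u_n$, the event

$$\|W(u_n-u_{n-1})\|>\vartheta^{-1}\|u_n-u_{n-1}\|\quad\text{for some }1\le n\le n_0$$

is symmetric, and by (2.2) it has probability at most $n_0e^{-c'd}$, where $c'=c'(\vartheta,K)$. Apply Lemma 2.1 with $\tau=c'/4$ to each value of $Y$, and sum over $Y$. This shows that the event has exponentially small probability for the actual, random vectors $u_n$ as well.

Outside this event, $\|y_1-y_0\|\le\eta+\beta$, and Taylor's formula gives

$$\|y_{n+1}-y_n\|\le\frac{\frac l2\|y_n-y_{n-1}\|^2+l_1\|y_n-y_{n-1}\|+2\beta}{1-l_0\|y_n-x_0\|}.$$

Compare this with (2.14), noting that $1-l_0(t_0-t_n)=l_0t_n$. By induction, $\|y_{n+1}-y_n\|\le t_n-t_{n+1}+o(1)$ for $n\le n_0$, where $o(1)\to0$ as $\beta\to0$, uniformly in $d$. By Hölder continuity, also $\|x_{n+1}-y_{n+1}\|=o(1)$ for $n\le n_0$. For small $\beta$, neither sequence leaves $U$ during these steps, since $r>t_0-t^\star$. This proves (2.18).

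*Step 2: a change of variables.* The map $-g\circ F^{-1}$ is $\vartheta\rho$-Lipschitz on $F(U)$. By Kirszbraun's theorem it has an extension $\hat g$ to $\mathbb R^d$ with the same constant, and $\|\hat g(0)\|\le2\eta$.

Apply Theorem 2.6 to $\Gamma=W\hat g-\zeta$, with $k=\vartheta\rho$ and $R=2\eta+2r$. Since $\Gamma(F(x))=-G(x)$, (2.12) reads

$$\varepsilon\|F(x)-w^\star\|\le\|F(x)+G(x)\|\le(1+C_0)\|F(x)-w^\star\|\qquad(x\in U). \tag{2.19}$$

Put $w_n=F(x_n)$, $a_n=\|w_n-w^\star\|$ and $C_2=(1+C_0)/(1-l_0r)$. If $x_n\in U$, then

$$\tfrac12\varepsilon a_n\le\|x_{n+1}-x_n\|\le C_2a_n. \tag{2.20}$$

If also $x_{n+1}\in U$, then

$$\|w_{n+1}-\Gamma(w_n)\|=\|F(x_{n+1})-F(x_n)-F'(x_n)(x_{n+1}-x_n)\|\le\tfrac l2C_2^2a_n^2. \tag{2.21}$$

*Step 3: the remaining iterates.* Let $\mu=(r-t_0+t^\star)/2$. Choose $\alpha>0$ with $lC_2^2C_0\alpha\le2\varepsilon$ and $C_2C_0\alpha\le(1-\rho)\mu$. By (2.18) and (2.20), we can fix $n_0$ and $\delta$ so that $a_{n_0}\le\alpha$ and $\|x_n-x_0\|\le r-\mu$ for $n\le n_0$.

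Suppose that $x_j\in U$ and $a_j\le C_0\rho^{j-n_0}\alpha$ for $n_0\le j\le n$. By (2.20), $\|x_{n+1}-x_{n_0}\|\le\mu$, so $x_{n+1}\in U$. By (2.21), the sequence $w_{n_0},\dots,w_{n+1}$ satisfies (2.10). Hence (2.11) gives $a_{n+1}\le C_0\rho^{n+1-n_0}\alpha$, and the induction continues.

By (2.20), the iterates converge at the stated rate to some $x^\star\in U$, and $F(x^\star)=w^\star$. Now (2.19) shows that $x^\star$ solves (1.1). It also gives the second estimate of the theorem, and hence uniqueness. $\square$

**Remark 2.8.** Condition (2.15) is as in [3], while (2.16) and (2.17) replace the pathwise bounds used there. We assume the convergence of (2.14) directly, because the test in [3, Lemma 2.1] cannot be relied on as it is applied in that paper. For the data $\eta=.17$, $l_0=2.51$, $l=3.02$, $l_1=.1$ of [3, Example 3.1], one finds $t_3\approx.033$ and $t_4<0$.

**Remark 2.9.** The constants produced by our proof, including $d_0$, are very large. We do not know whether (2.1) can be weakened to sub-Gaussian bounds on the linear forms $\langle\xi,u\rangle$ alone.

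## 3. Special cases and applications

For $l_0=l$, the hypothesis on the majorizing sequence takes an explicit form.

**Corollary 3.1.** *Let positive constants $\eta,l,l_1$ satisfy (1.3). Let $r^\star$ be the smaller zero of $\psi(s)=\eta-(1-l_1)s+ls^2/2$, and let $r^\star<r<(1-l_1)/l$. Let $F$ and $G$ have the form required in Theorem 2.7, and assume (2.15)–(2.17) with $l_0=l$ and $\vartheta=1$. Then the conclusions of Theorem 2.7 hold for each fixed $\rho$ with $l_1/(1-lr)<\rho<1$, with constants depending also on $\rho$.*

*Proof.* For $l_0=l$, the numbers $s_n=t_0-t_n$ satisfy $s_{n+1}=s_n+\psi(s_n)/(1-ls_n)$. This step is shorter than the Newton step for the convex function $\psi$. So $s_n$ increases to $r^\star$, and $t^\star=1/l-r^\star>l_1/l$. All the inequalities imposed on the constants are strict. We may therefore apply Theorem 2.7 with $\eta/\vartheta$ and $l_1/\vartheta$, for $\vartheta$ close to $1$. $\square$

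**Example 3.2 (the criterion is sharp).** Suppose that $l_1\ge1$ or $2l\eta>(1-l_1)^2$. Take $x_0=0$, $N=1$, a random sign $\xi$, and

$$F(x)=x-\tfrac l2\|x\|x,\qquad g(x)=\sqrt{\eta^2-\sigma^2}+l_1\|x\|.$$

For $x\ne0$, a unit vector $h$ and $a=\langle x,h\rangle/\|x\|$, we have

$$\|F''(x)[h,h]\|^2=\tfrac14l^2(1+6a^2-3a^4)\le l^2.$$

So (2.15)–(2.17) hold with $l_0=l$ and $\vartheta=1$. For $s=\|x\|\le2/l$,

$$\|F(x)+G(x)\|\ge\sqrt{\eta^2-\sigma^2}-\|\zeta\|-(1-l_1)s+\tfrac l2s^2 .$$

If $\sigma$ is small and $\|\zeta\|\le2\sigma$, the right-hand side is positive. Hence, with probability tending to one, (1.1) has no solution in $\overline U(0,2/l)$.

In the next two examples, $\sqrt d\,W$ is a matrix of independent random signs. We write $|x|$ for the coordinatewise absolute value.

**Example 3.3 (absolute value equations).** The scalar example in [3] has an absolute value as its non-differentiable term. A counterpart in dimension $d=N$ is

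$$x-b+kW|x|+\zeta=0,\qquad\|b\|\le1,$$

with $b$ deterministic. The Euclidean Lipschitz constant of $G$ is $k\|W\|$, which tends to $2k$. So the pathwise condition (1.3) fails for $k>1/2$.

Apply Theorem 2.6 in the variable $x-b$. For every $k<1$, with probability at least $1-e^{-cd}$, method (1.2) converges from all points of a prescribed ball. The bound $k<1$ in that theorem cannot be raised. For $g(x)=kx$ with $k>1$, the circular law [18] shows that the iteration from a given point diverges with probability tending to one.

**Example 3.4 (no choice of norm suffices).** Let $u(s)$ be a periodic step function taking all $2^N$ values in $\{\pm N^{-1/2}\}^N$. With $x^{(1)}$ the first coordinate of $x$, put

$$g(x)=k\int_0^{x^{(1)}}u(s)\,ds .$$

The mean-square Lipschitz constant of $G=Wg+\zeta$ is $k$. For every realization of $W$, each period contains an interval on which $u$ has the signs of the first row of $W$. There $G'(x)$ has the eigenvalue $k\sqrt{N/d}$.

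So, on any ball wider than one period, the Lipschitz constant of $G$ is at least $k\sqrt{N/d}$ in every norm. It can be made arbitrarily large, while the constants in Theorems 2.6 and 2.7 do not change.

The last two examples concern the probabilistic hypotheses. Each works for every $k\in(0,1)$.

**Example 3.5 (independence of the rows is not enough).** Put $a=4/k$ and $p=\lfloor d/(16a^4)\rfloor$. A random $p$-subset of $\{1,\dots,d\}$ meets a given one in more than $p/2$ points with probability at most $2^p(p/d)^{p/2}$. Greedy selection therefore gives $N\ge(2a^2)^p$ sets $S_j$ of size $p$ such that the unit vectors $c_j=\mathbf 1_{S_j}/\sqrt p$ are at mutual distance at least $1$.

Let the entries $W_{ij}$ be independent. For $i\in S_j$, let $W_{ij}=\pm a/\sqrt p$ with probability $1/(2a^2)$ each, and $W_{ij}=0$ otherwise. For $i\notin S_j$, let $W_{ij}=0$. The entries of $\sqrt d\,W$ are centered and bounded uniformly in $d$, and $\mathbb E\|Wu\|^2=\|u\|^2$. The functions

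$$g_j(x)=k\min\Big\{\tfrac14,\ \big(\tfrac12-\big\|\,|x|-c_j\big\|\big)_+\Big\}$$

are nonzero on disjoint sets, so $g$ is $k$-Lipschitz.

Each column of $W$ has $p$ nonzero entries with probability $a^{-2p}$. So, with probability tending to one, at least $2^{p-1}$ columns do. If $\|\zeta\|<1/4$, each such column gives a different attracting fixed point $We_j/a+\zeta$ of $Wg+\zeta$. Thus rows with different laws can produce exponentially many solutions in $2B$, however small $k$ is.

**Example 3.6 (the vector $\zeta$ cannot be omitted).** Let $\sqrt d\,W$ be a matrix of random signs with $k^2N>d$, and let $u_0=(3^{-j})_{j\le N}$. The point $Wu_0$ determines $W$. Let $4\delta$ be the least distance between two such points. For each possible value $W'$ of $W$, choose a unit vector $u_{W'}$ with $\|W'u_{W'}\|\ge\sqrt{N/d}$. The map

$$g(x)=u_0+k\sum_{W'}\Big(\delta-\big|\,\|x-W'u_0\|-\delta\,\big|\Big)_+u_{W'}$$

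is $k$-Lipschitz. For $0\le t\le2\delta$, the point $Wu_0+t\,Wu_W/\|Wu_W\|$ is fixed by $Wg$ exactly when $t=k\|Wu_W\|\,(\delta-|t-\delta|)$. This equation has two roots, because $k\|Wu_W\|>1$. So every realization of $Wg$ has at least two fixed points in $B$.

## References

[1] R. Adamczak, *A note on the Hanson–Wright inequality for random vectors with dependencies*, Electron. Commun. Probab. **20** (2015), no. 72.

[2] A. Agarwala, S.S. Schoenholz, *Deep equilibrium networks are sensitive to initialization statistics*, arXiv:2207.09432.

[3] I.K. Argyros, *On the solution of nonlinear equations containing a non-differentiable term*, East Asian Math. J. **24** (2008), 295–304.

[4] Z.D. Bai, Y.Q. Yin, *Limiting behavior of the norm of products of random matrices and two problems of Geman–Hwang*, Probab. Theory Related Fields **73** (1986), 555–569.

[5] M. Bayati, M. Lelarge, A. Montanari, *Universality in polytope phase transitions and message passing algorithms*, Ann. Appl. Probab. **25** (2015), 753–822.

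[6] S. Belga Fedeli, Y.V. Fyodorov, J.R. Ipsen, *Nonlinearity-generated resilience in large complex systems*, arXiv:2008.04622.

[7] E. Bolthausen, *An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model*, Comm. Math. Phys. **325** (2014), 333–366.

[8] C. Bordenave, D. Chafaï, D. García-Zelada, *Convergence of the spectral radius of a random matrix through its characteristic polynomial*, Probab. Theory Related Fields **182** (2022), 1163–1181.

[9] J. Bourgain, *Pointwise ergodic theorems for arithmetic sets*, Publ. Math. IHÉS **69** (1989), 5–41.

[10] I. Csiszár, *The method of types*, IEEE Trans. Inform. Theory **44** (1998), 2505–2523.

[11] Y.V. Fyodorov, B.A. Khoruzhenko, *Nonlinear analogue of the May–Wigner instability transition*, Proc. Natl. Acad. Sci. USA **113** (2016), 6827–6832.

[12] T. Gao, X. Huo, H. Liu, H. Gao, *Wide neural networks as Gaussian processes: lessons from deep equilibrium models*, arXiv:2310.10767.

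[13] R.L. Jones, R. Kaufman, J.M. Rosenblatt, M. Wierdl, *Oscillation in ergodic theory*, Ergodic Theory Dynam. Systems **18** (1998), 889–935.

[14] R.L. Jones, A. Seeger, J. Wright, *Strong variational and jump inequalities in harmonic analysis*, Trans. Amer. Math. Soc. **360** (2008), 6711–6742.

[15] C.A. Rogers, *A note on coverings*, Mathematika **4** (1957), 1–6.

[16] M. Rudelson, R. Vershynin, *Hanson–Wright inequality and sub-Gaussian concentration*, Electron. Commun. Probab. **18** (2013), no. 82.

[17] H. Sompolinsky, A. Crisanti, H.J. Sommers, *Chaos in random neural networks*, Phys. Rev. Lett. **61** (1988), 259–262.

[18] T. Tao, V. Vu, *Random matrices: universality of ESDs and the circular law*, with an appendix by M. Krishnapur, Ann. Probab. **38** (2010), 2023–2065.

[19] G. Wainrib, J. Touboul, *Topological and dynamical complexity of random neural networks*, Phys. Rev. Lett. **110** (2013), 118101.

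[20] P.P. Zabrejko, D.F. Nguen, *The majorant method in the theory of Newton–Kantorovich approximations and the Pták error estimates*, Numer. Funct. Anal. Optim. **9** (1987), 671–684.

[21] A.I. Zinčenko, *Some approximate methods of solving equations with non-differentiable operators* (Ukrainian), Dopovidi Akad. Nauk Ukraïn. RSR (1963), 156–161.
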